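\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\PC}{{\cal P}}
\newcommand{\QC}{{\cal Q}}
\newcommand{\FC}{{\cal F}}
\newcommand{\HC}{{\cal H}}
\newcommand{\KC}{{\cal K}}
\newcommand{\UB}{{\mathbf U}}
\newcommand{\VB}{{\mathbf V}}
\newcommand{\RA}{{\mathbb R}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\Pp}{{\mathsf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gq}{\Gamma_{\rm q}}
\newcommand{\Gm}{\Gamma_{\rm mix}}
\newcommand{\Hq}{H_{\rm q}}
\newcommand{\Hm}{H_{\rm mix}}
\newcommand{\wq}{w_{\rm q}}
\newcommand{\wm}{w_{\rm mix}}
\newcommand{\SP}[2]{\langle #1,#2\rangle}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the limits of non-improvability of full-memory strategies in control systems with small noise}
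\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the guaranteed value of a terminal cost for a nonlinear control system with a bounded Lipschitz right-hand side, an unobserved disturbance, and additive white noise of intensity $\eps$ in every coordinate. The Isaacs condition is not assumed. Without noise, full-memory strategies are known to guarantee the quasi-strategy value against every $L_2$-compact set of disturbances. We determine what becomes of this property when the noise is small and the disturbance switches at most a given number $m$ of times. If $\eps\to0$, $m\to\infty$ and $m\eps^2\to\kappa$, then the optimal guaranteed result converges. The limit is expressed through a first-order Hamilton--Jacobi equation with a new Hamiltonian. It passes continuously from the quasi-strategy value at $\kappa=0$ to the mixed-strategy value at $\kappa=\infty$. When the disturbance has two values that give different velocities under every control, the Hamiltonian is found by one quadrature. A bilinear example is solved in closed form.
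\end{abstract}

\section{Introduction}

In the theory of guaranteed control \cite{KS,SC} the benchmark for the controlling side is the result of quasi-strategies, which react to the current value of the disturbance. If the Isaacs saddle point condition fails, strategies that see only the motion generally do worse. Kryazhimskii \cite{Kry} discovered that the gap can close when the disturbance is confined to an unknown $L_2$-compact set. Serkov \cite{Ser} proved that for continuous cost functionals it always closes, so that full-memory strategies are \emph{non-improvable}; see also \cite{GS}. These results concern deterministic systems, where the response to a test control can be read from an arbitrarily short piece of the motion. Information about the disturbance is then free, and the guarantee does not depend on how large the compact set is.

In the presence of noise, identification takes time, and the disturbance may change before it has been identified. In this work we find the exact asymptotic price of that effect for terminal costs and additive nondegenerate noise of intensity $\eps$. The constraint is the compact set of disturbances with at most $m$ switches, where $m$ is known to the controlling side. As $\eps\to0$ and $m\to\infty$, the optimal guaranteed result depends only on $\kappa=\lim m\eps^2$, and we characterize it for every $\kappa\in[0,\infty]$ (Theorem~\ref{th_main}). Non-improvability persists for $\kappa=0$. An example shows that it can fail for every $\kappa>0$. For $\kappa=\infty$ the limit is the value of the game in mixed strategies. In particular, the supremum over compact constraints and the small-noise limit do not in general commute (Corollary~\ref{cor}). For two-valued disturbances that every control distinguishes, the Hamiltonian of the limit problem is computed in Theorem~\ref{th_two}.

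Stochastic games without the Isaacs condition have been studied in other formalizations. Against unconstrained disturbances, elementary feedback strategies give the minimax Hamiltonian \cite{Sir}. Randomization by both players along a fine partition gives the mixed one \cite{BLQ}. Intermediate Hamiltonians arise in \cite{HS} from a random rule that prescribes who moves first. In our problem the rules of play are fixed, and the intermediate Hamiltonian comes from the competition between identification and switching. Switching bandit problems involve a similar competition, and their regret bounds \cite{GM} resemble the square-root estimate \eqref{modulus} below.

The proof separates two time scales, as in singular perturbations of Isaacs equations \cite{AB}, but here the fast problem is a game with a hidden state. The main step is to show that its value is Lipschitz in the dynamics, although the dynamics determines what the controlling side can learn. For this we use continuation payoffs in the manner of \cite{APS}. We also borrow the cyclic search among controllers from adaptive control \cite{Mar} and the quasi-gradient form of the extremal shift \cite{GaS}. In Theorem~\ref{th_two} the controlling side uses a reflected likelihood ratio, a statistic known from filtering \cite{KL}. The worst disturbance is a recurrent two-sided analogue of the least favourable change point of Ritov and Beibel \cite{Rit,Bei}.

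\section{Definitions}

We deal with the system
\begin{equation}\label{sys}
dx(t)=f(t,x(t),u(t),v(t))\,dt+\eps\,dW(t),\quad t\in T=[t_0,\vartheta],\quad x(t_0)=z_0\in\RA^n.
\end{equation}
The control $u(t)$ and the disturbance $v(t)$ belong to compact subsets $\PC$ and $\QC$ of Euclidean spaces, $W$ is an $n$-dimensional Wiener process, and $\eps>0$. The function $f$ is bounded, uniformly continuous, and Lipschitz in $x$ uniformly in the other arguments. The controlling side minimizes $\E\gamma(x(\vartheta))$, where $\gamma$ is bounded and Lipschitz. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, $a^+=\max\{a,0\}$, and $|T|=\vartheta-t_0$.

A \emph{full-memory feedback}, or just a \emph{feedback}, is a Borel map $\UB:T\times C(T;\RA^n)\to\PC$ such that $\UB(t,x(\cdot))$ depends only on $t$ and $x(\cdot)|_{[t_0,t]}$. We call it \emph{simple} if there are a partition $(\tau_i)$ of $T$ and a finite Borel partition of $\RA^n$ with the following property: on $[\tau_i,\tau_{i+1})$ the control is constant and is determined by the cells that contain the increments $x(\tau_{j+1})-x(\tau_j)$, $j<i$.

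A \emph{disturbance} consists of a filtered probability space $(\Omega,\FC,(\FC_t),\Pp_0)$ satisfying the usual conditions, an $(\FC_t)$-Wiener process $B$, and a progressively measurable $\QC$-valued process $v$. The \emph{motion} generated by a feedback and a disturbance is the process $x=z_0+\eps B$, with the control $u(t)=\UB(t,x(\cdot))$, under the measure
\begin{equation}\label{meas}
d\Pp=\exp\Bigl(\int_T\SP{\beta}{dB}-\frac12\int_T|\beta|^2dt\Bigr)d\Pp_0,\qquad \beta(t)=\eps^{-1}f(t,x(t),u(t),v(t)).
\end{equation}
By Girsanov's theorem, the motions are exactly the weak solutions of \eqref{sys} with this feedback and a non-anticipating process $v$. Thus the disturbance may react to the past and may be randomized.

For a set $\VB$ of measurable functions $T\to\QC$ that is compact in $L_2$, the \emph{optimal guaranteed result} is
\begin{equation}\label{ogr}
\Gamma^\eps(\VB)=\inf_{\UB}\ \sup_{v(\cdot)\in\VB\ \rm a.s.}\E\gamma(x(\vartheta)).
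\end{equation}
Piecewise constant functions are taken right-continuous, and $N$ denotes the number of their \emph{switches}, that is, discontinuities inside the time interval. The set $\VB_m$ of functions with $N\le m$ is compact in $L_2$, since it is a continuous image of the compact set of switching times and values.

\begin{remark}
Simple feedbacks are full-memory feedbacks for a partition in the sense of \cite{Kry,Ser}. By Lemma~\ref{l_simple} below, the infimum in \eqref{ogr} does not change if only simple feedbacks are allowed.
\end{remark}

We will use viscosity solutions of problems of the form
\begin{equation}\label{HJ}
\partial_tw+\HC(t,x,D_xw)=0,\qquad w(\vartheta,\cdot)=\varphi.
\end{equation}
A subsolution satisfies $a+\HC(t,x,p)\ge0$ for all $(a,p)$ in its superdifferential at interior points. A supersolution satisfies the opposite inequality on its subdifferential. The following facts are classical \cite{CL,Sou}. Let $\HC$ be bounded and uniformly continuous for bounded $p$, and let
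$$
|\HC(t,x,p)-\HC(t,x',p')|\le C\bigl((1+|p|)|x-x'|+|p-p'|\bigr).
$$
Then for bounded Lipschitz $\varphi$ problem \eqref{HJ} has a unique bounded Lipschitz solution. In this class a subsolution lies below a supersolution if it does so at $t=\vartheta$. If $\HC$ is positively homogeneous in $p$, composition with a nondecreasing Lipschitz function preserves sub- and supersolutions.

Denote by $\wq$ and $\wm$ the solutions with $\varphi=\gamma$ and the Hamiltonians
\begin{align*}
\Hq(t,x,p)&=\max_{v\in\QC}\min_{u\in\PC}\SP{p}{f(t,x,u,v)},\\
\Hm(t,x,p)&=\min_{\mu}\max_{\nu}\iint\SP{p}{f(t,x,u,v)}\,\mu(du)\,\nu(dv),
\end{align*}
where $\mu$ and $\nu$ are probability measures on $\PC$ and $\QC$. For the system without noise, $\Gq=\wq(t_0,z_0)$ is the optimal guaranteed result in quasi-strategies \cite{ES}, and $\Gm=\wm(t_0,z_0)\ge\Gq$ is the value in mixed strategies \cite{KS,BLQ}. Let $\Lambda>0$ be a Lipschitz constant of both $\wq$ and $\wm$ with respect to $x$.

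For $\eta\ge0$ let $r(\eta)$ be the least $r$ such that for every $(t,x,p)$ there are $u_1,\dots,u_r\in\PC$ with
\begin{equation}\label{net}
\max_{v\in\QC}\min_{j\le r}\SP{p}{f(t,x,u_j,v)}\le\Hq(t,x,p)+\eta|p|.
\end{equation}
By uniform continuity, $r(\eta)<\infty$ for $\eta>0$. If $\PC$ or $\QC$ is finite, $r(0)$ does not exceed its cardinality.

\section{The optimal guaranteed result against switching disturbances under small noise}

Two different drifts in \eqref{sys} become distinguishable after a time of order $\eps^2$. On such an interval the position is practically frozen, and the rescaled increment $y(s)=\eps^{-2}(x(t+\eps^2s)-x(t))$ has noise of unit intensity. We first consider a long game for $y$ in which the disturbance pays a unit fine for each switch. Its value per unit time serves as the Hamiltonian for the slow motion. The controlling side does not see the switches, so it cannot use the number of remaining switches as a state variable. We work instead with the number of switches that the disturbance needs in order to force the cost up to a prescribed level.

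For continuous functions $b:\PC\times\QC\to\RA^n$ and $\ell:\PC\times\QC\to\RA$, consider the \emph{local system}
\begin{equation}\label{loc}
dy(s)=b(u(s),v(s))\,ds+dW(s),\qquad s\in[0,L],\quad y(0)=0.
\end{equation}
It is a particular case of \eqref{sys}. Put
\begin{equation}\label{JL}
J_L(\UB)=\sup_v\E\Bigl[\int_0^L\ell(u(s),v(s))\,ds-N\Bigr],\quad J_L=\inf_\UB J_L(\UB),\quad h(b,\ell)=\lim_{L\to\infty}\frac{J_L}L.
\end{equation}
Here, and wherever $N$ occurs, the disturbances are piecewise constant with $N<\infty$ a.s. The limit exists by Lemma~\ref{l_erg}. Define
\begin{equation}\label{Hdef}
H(t,x,p)=h\bigl(f(t,x,\cdot,\cdot),\SP{p}{f(t,x,\cdot,\cdot)}\bigr).
\end{equation}
By Lemma~\ref{l_lip}, this Hamiltonian satisfies the conditions listed after \eqref{HJ}.

For $c\in\RA$ and $M>0$ let $w_{c,M}$ be the solution of
\begin{equation}\label{wcM}
\partial_tw+H(t,x,D_xw)=0,\qquad w(\vartheta,x)=-M(c-\gamma(x))^+.
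\end{equation}
Set
\begin{equation}\label{Gdef}
\KC(c)=\sup_{M>0}\bigl(-w_{c,M}(t_0,z_0)\bigr),\qquad \Gamma(\kappa)=\sup\{c:\KC(c)\le\kappa\}\quad(0\le\kappa<\infty),
\end{equation}
and $\Gamma(\infty)=\Gm$. The number $\KC(c)\in[0,\infty]$ is the price of the level $c$, measured in units of $\eps^{-2}$ switches.

\begin{theorem}\label{th_main}
Under the assumptions of Section 2, if $\eps\to0$, $m\to\infty$ and $m\eps^2\to\kappa\in[0,\infty]$, then
\begin{equation}\label{conv}
\Gamma^\eps(\VB_m)\to\Gamma(\kappa).
\end{equation}
The function $\Gamma$ is continuous and nondecreasing on $[0,\infty]$, with $\Gamma(0)=\Gq$ and $\Gamma(\infty)=\Gm$. Moreover,
\begin{gather}
\Gamma(\kappa+d)-\Gamma(\kappa)\le\Lambda\bigl(|T|\eta+3\sqrt{r(\eta)|T|d}\,\bigr)\qquad(\kappa,\eta\ge0,\ d>0),\label{modulus}\\
\Gm-\Gamma(\kappa)\le64\|f\|^3\Lambda|T|^2/\kappa\qquad(\kappa>0).\label{tail}
\end{gather}
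\end{theorem}

\begin{corollary}\label{cor}
With suprema taken over all $L_2$-compact constraints,
$$
\sup_\VB\,\limsup_{\eps\to0}\Gamma^\eps(\VB)=\Gq,\qquad \lim_{\eps\to0}\,\sup_\VB\Gamma^\eps(\VB)=\Gm.
$$
\end{corollary}

Thus the guarantee of \cite{Ser} is stable under small noise for each compact constraint separately. It is stable uniformly over these constraints if and only if $\Gq=\Gm$.

\begin{theorem}\label{th_two}
Let $\QC=\{0,1\}$. Fix $(t,x,p)$ and write
$$
b_j(u)=f(t,x,u,j),\quad I(u)=|b_1(u)-b_0(u)|^2,\quad \ell(u,\pi)=\SP{p}{\pi b_1(u)+(1-\pi)b_0(u)}.
$$
Assume that $I(u)>0$ for all $u\in\PC$. If $\Hq=\Hm$ at $(t,x,p)$, then $H(t,x,p)$ is their common value. Otherwise $H(t,x,p)$ is the unique root $c\in(\Hq,\Hm)$ of the equation
\begin{equation}\label{quad}
\int_0^1\Bigl(\min_{u\in\PC}\frac{\ell(u,\pi)-c}{I(u)}\Bigr)^+\frac{d\pi}{\pi^2(1-\pi)^2}=1.
\end{equation}
\end{theorem}

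The proofs occupy the next two sections.

\begin{example}
Let
$$
dx=uv\,dt+\eps\,dW,\qquad u,v\in\{-1,1\},\quad T=[0,1],\quad z_0=0,
$$
and let $\gamma(x)=x$, truncated at the levels $\pm2$. Then $\Gq=-1$, $\Gm=0$ and $I\equiv4$. With $c=-\alpha|p|$, equation \eqref{quad} becomes
$$
4|p|\int_0^\alpha\frac{\alpha-z}{(1-z^2)^2}\,dz=2|p|\alpha\operatorname{artanh}\alpha=1.
$$
Putting $\alpha=\tanh(s/2)$, we obtain $H=-1/s$ and $|p|=s^{-1}\coth(s/2)$. For $p>0$,
$$
H'(p)=-\Bigl(\coth\frac s2+\frac{s}{2\sinh^2(s/2)}\Bigr)^{-1},
$$
which increases with $p$ from $-1$ to $0$. The solutions of \eqref{wcM} are nondecreasing in $x$, so only this convex branch of $H$ matters. The Hopf--Lax formula gives $\KC(c)=\sup_{p>0}(pc-H(p))$ for $-1\le c<0$. Hence $\Gamma(\kappa)=\inf_{p>0}(H(p)+\kappa)/p$, that is,
$$
\Gamma(\kappa)=\min_{s>0}\,(\kappa s-1)\tanh\frac s2,\qquad0<\kappa<\infty.
$$
This number lies strictly between $\Gq$ and $\Gm$. We have $\Gamma(\kappa)+1\sim\kappa\ln(1/\kappa)$ as $\kappa\to0$, and $\Gamma(\kappa)\sim-1/(8\kappa)$ as $\kappa\to\infty$. So the condition $m\eps^2\to0$ for non-improvability cannot be weakened, and the order in \eqref{tail} is exact.
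\end{example}

\section{Proof of Theorem \ref{th_main}}

We use three operations on motions.

\emph{Conditioning.} After conditioning on an event of $\FC_t$, the subsequent increments of $W$ still form a Wiener process. So a bound on expectations that holds for all motions on an interval starting at $t$ also holds conditionally on $\FC_t$.

\emph{Pasting.} Suppose that we are given a disturbance up to time $t$, a finite partition of $\Omega$ into events of $\FC_t$, and for each event a disturbance on the next interval. On the product space we continue $(B,v)$ on each event by the corresponding disturbance. At each of its nodes a simple feedback has finitely many \emph{continuations}, which are simple feedbacks acting on the subsequent increments. Pasting allows us to answer each continuation separately.

\emph{Freezing.} Let $v^j$ follow $v$ through its first $j$ switches and then stay constant, and let $v^\infty=v$. The measures \eqref{meas} for $v$ and $v^j$ agree up to the $(j+1)$-th switch of $v$. In particular, they coincide on $\{N\le j\}$ and give the same law to $\min\{N,j\}$. Fix a feedback and a Borel functional $F$ of $(x(\cdot),v(\cdot))$ with values in an interval of length $A$, and put $\Phi(v)=\E[F-N]$. Then
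\begin{equation}\label{freeze}
\bigl|\E[F-\min\{N,j\}]-\Phi(v^j)\bigr|\le A\,\Pp(N>j),
\end{equation}
where $\E$, $\Pp$ and $N$ refer to $v$.

Next, let $\Pp$ and $\Pp'$ be given by \eqref{meas} for the same disturbance and two bounded drifts $\beta,\beta'$. Put $Z=d\Pp'/d\Pp$ and $D=\int|\beta-\beta'|^2dt$. Then
\begin{equation}\label{girs}
\E(Z-1)^2\le e^{\sup D}-1,\qquad \E(Z-1)^2\le C(\E D)^{1/2},
\end{equation}
where $C$ depends only on the length of the interval and the bound on the drifts. The first inequality holds because $Z^2e^{-D}$ is a stochastic exponential. For the second, let $Z_t$ be the density process. The It\^o isometry gives $\E(Z-1)^2\le\E[D\sup_tZ_t^2]$, and we apply the Cauchy--Schwarz and Doob inequalities and the boundedness of $D$.

\begin{lemma}\label{l_trunc}
Every disturbance can be replaced, without decreasing $\Phi$, by one with $\E N\le A$ and $\E N^2\le2A^2$. Consequently, under a change of drift,
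\begin{equation}\label{change}
\sup_v\E[F-N]\le\sup_v\E'[F-N]+2A\sup_v\bigl(\E(Z-1)^2\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{freeze}, $\Phi(v^j)\to\Phi(v)\in[-\infty,\infty)$. So $\Phi(v^j)$ attains its maximum over $j\in\{0,1,\dots,\infty\}$. Replace $v$ by a maximizer. Then $\Phi(v^j)\le\Phi(v)$ for all $j$, and \eqref{freeze} gives
$$
\E(N-j)^+\le A\,\Pp(N>j).
$$
The case $j=0$ yields $\E N\le A$. Summation over $j$ yields $\E N(N+1)/2\le A\,\E N\le A^2$.

For such a disturbance, $F-N$ differs from a constant by at most $A/2+\sqrt2A\le2A$ in $L_2(\Pp)$. Now \eqref{change} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l_simple}
Fix $\eps$, a feedback $\UB$ and a finite set of instants. There are simple feedbacks $\UB_k$, with these instants among their nodes, whose measures $\Pp_k$ converge to $\Pp$ in total variation uniformly over all disturbances. In the local problem, also $\limsup_kJ_L(\UB_k)\le J_L(\UB)$.
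\end{lemma}

\begin{proof}
Regard $\UB$ as a bounded adapted process on the Wiener space. Approximate it in $L_2(dt\times d\Pp_0)$ by an elementary predictable process. By martingale convergence, the values of this process can be approximated by functions of the earlier increments over a sufficiently fine partition, and then by functions of the cells containing these increments. Replacing the values by nearest points of $\PC$ at most doubles the error. This gives simple feedbacks with $\int|\UB_k-\UB|^2dt\to0$ in $\Pp_0$-probability.

The densities \eqref{meas} are bounded in $L_2(\Pp_0)$. So the same convergence holds under $\Pp$ and $\Pp_k$, uniformly in the disturbance. By \eqref{girs}, $d\Pp/d\Pp_k-1\to0$ in $L_2(\Pp_k)$ uniformly, which proves the first claim. The second follows from \eqref{change} and the uniform continuity of $\ell$.
\end{proof}

\begin{lemma}\label{l_erg}
The limit in \eqref{JL} exists, and $J_L-1\le L\,h(b,\ell)\le J_L$ for all $L>0$.
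\end{lemma}

\begin{proof}
Clearly $|J_L|\le L\|\ell\|$. Using one feedback on $[0,L]$ and another one on the subsequent increments gives $J_{L+L'}\le J_L+J_{L'}$.

Conversely, take a simple feedback on $[0,L+L']$ with the node $L$. Choose a nearly optimal disturbance against its first part, and paste to it nearly optimal disturbances against its continuations. This costs at most one additional switch. By Lemma~\ref{l_simple}, $J_{L+L'}\ge J_L+J_{L'}-1$. Thus $J_L$ is subadditive and $J_L-1$ is superadditive, and Fekete's lemma applies.
\end{proof}

A direct use of \eqref{change} on $[0,L]$ would give only H\"older continuity of $h$ in $b$, since the payoff has oscillation of order $L$. The next proof arranges for the continuation payoffs to have bounded oscillation.

\begin{lemma}\label{l_lip}
$|h(b,\ell)-h(b',\ell')|\le16\|b-b'\|\,\|\ell\|^{1/2}+\|\ell-\ell'\|$.
\end{lemma}

\begin{proof}
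The dependence on $\ell$ is evident, so let $\ell'=\ell\ne0$ and $\delta=\|b-b'\|$. Since $|h|\le\|\ell\|$, we may assume that $\delta^2\le\|\ell\|$.

We may also assume that $\QC$ is finite. Indeed, projecting a disturbance onto a fine finite net of $\QC$ does not increase $N$, and it changes $b(u,v)$ and $\ell(u,v)$ uniformly little. By \eqref{girs} and Lemma~\ref{l_trunc}, the values $J_L$ for the nets converge to the value for $\QC$. By Lemma~\ref{l_erg}, so do the values $h$.

For $q\in\QC$ define $J_L(\UB,q)$ as $J_L(\UB)$, but with $N+\one_{\{v(0)\ne q\}}$ in place of $N$. Then
\begin{equation}\label{osc}
J_L(\UB)-1\le J_L(\UB,q)\le J_L(\UB).
\end{equation}
We write $J'$ and $\E'$ for the quantities that refer to $b'$. Fix $L=1/\|\ell\|$ and $\theta=16\delta\sqrt L$. All simple feedbacks in this proof have the multiples of $L$ among their nodes. We claim that for every simple $\UB$ on $[0,kL]$ there is a feedback $\UB'$ such that
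\begin{equation}\label{ind}
J'_{kL}(\UB',q)\le J_{kL}(\UB,q)+k\theta\qquad\text{for all }q\in\QC.
\end{equation}
For $k=0$ all terms are zero by convention. Assume the claim for $k$, and take a simple $\UB$ on $[0,(k+1)L]$. Let $\UB_i$ be its continuations at time $L$, where the index $i$ is a function of $y|_{[0,L]}$.

Choose a simple $\UB_*$ with $J_{kL}(\UB_*)\le J_{kL}+1$. Put $\widetilde\UB_i=\UB_*$ if $J_{kL}(\UB_i)>J_{kL}+2$, and $\widetilde\UB_i=\UB_i$ otherwise. By \eqref{osc}, for all $i$ and $q$,
\begin{equation}\label{reset}
J_{kL}(\widetilde\UB_i,q)\le J_{kL}(\UB_i,q),\qquad J_{kL}-1\le J_{kL}(\widetilde\UB_i,q)\le J_{kL}+2.
\end{equation}
Let $\UB'$ follow $\UB$ until time $L$, and then follow the feedback that the induction hypothesis assigns to $\widetilde\UB_i$. Consider the functional
$$
F=\int_0^L\ell(u,v)\,ds-\one_{\{v(0)\ne q\}}+J_{kL}(\widetilde\UB_i,v(L-))
$$
of motions on $[0,L]$. By \eqref{reset}, its values lie in an interval of length $2+1+3=6$. We obtain
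\begin{align*}
J'_{(k+1)L}(\UB',q)&\le\sup_v\E'[F-N]+k\theta\\
&\le\sup_v\E[F-N]+(k+1)\theta\le J_{(k+1)L}(\UB,q)+(k+1)\theta.
\end{align*}
The first inequality follows by conditioning on $(i,v(L-))$. The second follows from \eqref{change} and \eqref{girs}, with the two drifts interchanged, because $12(e^{\delta^2L}-1)^{1/2}\le\theta$ for $\delta^2L\le1$. The third follows from the first inequality in \eqref{reset} by pasting. This proves \eqref{ind}.

By \eqref{ind}, \eqref{osc} and Lemma~\ref{l_simple}, $J'_{kL}\le J_{kL}+1+k\theta$. Hence $h(b',\ell)\le h(b,\ell)+\theta/L$, where $\theta/L=16\delta\|\ell\|^{1/2}$. It remains to interchange $b$ and $b'$.
\end{proof}

\begin{lemma}\label{l_bounds}
For all $(t,x,p)$ and all $\eta$ with $r(\eta)<\infty$,
\begin{gather}
\Hm-16\|f\|^{3/2}|p|^{1/2}\le H\le\Hm,\label{bmix}\\
\Hq\le H\le\Hq+\eta|p|+r(\eta)|p|^2.\label{bq}
\end{gather}
\end{lemma}

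\begin{proof}
Let $b=f(t,x,\cdot,\cdot)$ and $\ell=\SP pb$. We may assume that $p\ne0$.

1. Take an open-loop control of period $\rho$ whose values over a period are distributed according to an optimal $\mu$ in the definition of $\Hm$. A period without switches contributes at most $\rho\Hm$ to $\int\ell\,ds$. Hence
\begin{equation}\label{chat}
\int_0^L(\ell(u,v)-\Hm)\,ds\le2\|\ell\|\rho\,(N+1).
\end{equation}
For small $\rho$ this gives $H\le\Hm$.

If the drift in \eqref{loc} is zero, a constant disturbance drawn from an optimal $\nu$ independently of $B$ is independent of the control. So $h(0,\ell)\ge\Hm$, and Lemma~\ref{l_lip} gives the left inequality in \eqref{bmix}.

2. A constant disturbance gives $H\ge\Hq$. Take $u_1,\dots,u_r$ from \eqref{net} and put
$$
c=\Hq+\eta|p|+r|p|^2,\qquad S(s)=\SP p{y(s)}-cs.
$$
Use the control $u_j$ while the running maximum of $S$ lies in one of the intervals $[\frac i2+\frac{j-1}{2r},\frac i2+\frac j{2r})$, $i=0,1,\dots$ Let $\sigma_i$ be the first time when $S=i/2$.

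On $\{\sigma_i<L\}$ choose $j$ with $\ell(u_j,v(\sigma_i))\le\Hq+\eta|p|$. Suppose that $\sigma_{i+1}<L$ and that there is no switch in $(\sigma_i,\sigma_{i+1}]$. Then, while $u_j$ is in use, $S$ rises by $1/(2r)$ against a drift at most $-r|p|^2$. A Brownian motion with variance $|p|^2$ per unit time and drift $-r|p|^2$ ever rises by this amount with probability $e^{-1}<1/2$.

Let $X$ be the number of $i\ge1$ with $\sigma_i<L$. It is integrable, and the preceding argument gives $\E X\le\E N+(\E X+1)/2$. Since $S(L)\le(X+1)/2$, we get $\E S(L)\le\E N+1$. Thus $J_L\le cL+1$ and $H\le c$.
\end{proof}

We now return to system \eqref{sys}.

\begin{lemma}\label{l_shift}
Let $w$ solve \eqref{HJ} with $\HC\in\{H,\Hq,\Hm\}$ and bounded Lipschitz $\varphi$. For every $\zeta>0$ there are bounded Borel maps $p^\pm:T\times\RA^n\to\RA^n$ with the following property. For a partition $(\tau_i)$ of $T$ and a motion, put $x_i=x(\tau_i)$, $p_i^\pm=p^\pm(\tau_i,x_i)$ and
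$$
\Sigma^\pm=\sum_i\int_{\tau_i}^{\tau_{i+1}}\bigl[\SP{p_i^\pm}{f(\tau_i,x_i,u(t),v(t))}-\HC(\tau_i,x_i,p_i^\pm)\bigr]dt.
$$
If $\eps$ and the diameter of the partition are small enough, then for all motions
$$
\E\bigl(\varphi(x(\vartheta))-w(t_0,z_0)-\Sigma^+\bigr)^+\le\zeta,\qquad
\E\bigl(w(t_0,z_0)+\Sigma^--\varphi(x(\vartheta))\bigr)^+\le\zeta.
$$
\end{lemma}

\begin{proof}
Write $z=(t,x)$, and let $R$ be twice the Lipschitz constant of $w$. For $\alpha>0$ put
$$
w_\alpha(z)=\min_{z'\in T\times\RA^n}\bigl\{w(z')+|z-z'|^2/(2\alpha)\bigr\}.
$$
Choose a minimizer $z'$ in a Borel way, and set $(a(z),p^+(z))=(z-z')/\alpha$. This vector has norm at most $R$. Also $\|w_\alpha-w\|\le R^2\alpha$, and
\begin{equation}\label{semi}
w_\alpha(\bar z)-w_\alpha(z)\le\SP{(a(z),p^+(z))}{\bar z-z}+|\bar z-z|^2/(2\alpha).
\end{equation}
The vector $(a(z),p^+(z))$ belongs to the subdifferential of $w$ at $z'$. Therefore $a(z)+\HC(z,p^+(z))\le o(1)$ as $\alpha\to0$, uniformly for $t_0+R\alpha<t<\vartheta-R\alpha$. For the remaining $t$ this expression is bounded independently of $\alpha$.

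Sum \eqref{semi} along the points $(\tau_i,x_i)$. The errors mentioned so far are less than $\zeta/2$ for small $\alpha$ and a fine partition. Fix such an $\alpha$. Three errors remain: the sum of the squared increments divided by $2\alpha$, the martingale $\eps\sum\SP{p_i^+}{W(\tau_{i+1})-W(\tau_i)}$, and the error of freezing $(t,x)$ in $f$. They tend to zero in mean with $\eps$ and the diameter, uniformly over motions. This proves the first inequality. The second is obtained in the same way from the sup-convolution of $w$ and the subsolution property.
\end{proof}

The next lemma gives estimates in probability. This is what allows us to replace the fine by an almost sure bound on $N$.

\begin{lemma}\label{l_fine}
Let $w$ solve \eqref{HJ} with $\HC=H$ and bounded Lipschitz $\varphi$, and let $\zeta>0$. For all sufficiently small $\eps$:

{\rm(i)} there is a feedback such that for every disturbance
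$$
\Pp\bigl(\varphi(x(\vartheta))-\eps^2N\le w(t_0,z_0)+\zeta\bigr)\ge1-\zeta;
$$

{\rm(ii)} for every feedback there is a disturbance such that
$$
\Pp\bigl(\varphi(x(\vartheta))-\eps^2N\ge w(t_0,z_0)-\zeta\bigr)\ge1-\zeta.
$$
\end{lemma}

\begin{proof}
1. Take $p^\pm$ from Lemma~\ref{l_shift} with $\zeta^2/9$ in place of $\zeta$, and let $|p^\pm|\le R$. Fix $L$ with $5|T|/L\le\zeta/3$, a positive $A\ge2R\|f\|L$, and an integer $K\ge A^2$. In a local problem on $[0,L]$ with $\|\ell\|\le R\|f\|$, put
$$
G=\int_0^L\ell(u,v)\,ds-\min\{N,K\}.
$$
For every feedback $\UB$ we have
\begin{align}
&\E G\le J_L(\UB)+1&&\text{for all disturbances},\label{Gup}\\
&\E G\ge J_L-2&&\text{for some disturbance with }N\le K.\label{Glow}
\end{align}
If $\Pp(N>K)\le1/A$, then \eqref{Gup} follows from \eqref{freeze}. Otherwise $\E G\le A/2-K/A\le-A/2\le J_L(\UB)$. To obtain \eqref{Glow}, take by Lemma~\ref{l_trunc} a disturbance with payoff at least $J_L-1$ and $\E N\le A$, and freeze it after $K$ switches. By \eqref{freeze}, the loss is at most $A^2/K\le1$.

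2. Let $\tau_i=t_0+iL\eps^2$, and add $\vartheta$ as the last node. On the last incomplete interval we use an arbitrary constant control in (i) and a constant disturbance in (ii). This interval contributes $O(\eps^2)$ below.

The pairs $(f(t,x,\cdot,\cdot),p)$ with $|p|\le R$ form a totally bounded set, by the Arzel\`a--Ascoli theorem. Fix a finite $\rho$-net in it. At time $\tau_i$ let $(b,p)$ be the first element of the net nearest to $(f(\tau_i,x_i,\cdot,\cdot),p_i^\pm)$. Put $\ell=\SP pb$ and $h_i=h(b,\ell)$.

The process $y(s)=\eps^{-2}(x(\tau_i+\eps^2s)-x_i)$, $s\in[0,L]$, has unit noise and drift $f(\tau_i+\eps^2s,x_i+\eps^2y(s),u,v)$. Let $G_i$ be the functional $G$ of this piece of the motion, so that $|G_i|\le A+K$. Choose $\rho$ and then $\eps$ so small that the following two statements hold. First, replacing this drift by $b(u,v)$ changes $\E[G_i\mid\FC_{\tau_i}]$ by at most $1$; this is possible by \eqref{girs}. Second, the $i$-th term of $\Sigma^\pm$ differs from $\eps^2\int_0^L(\ell-h_i)\,ds$ by at most $\eps^2$; this is possible by Lemma~\ref{l_lip}.

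The martingale sum
$$
X=\eps^2\sum_i\bigl(G_i-\E[G_i\mid\FC_{\tau_i}]\bigr)
$$
has at most $|T|/(L\eps^2)$ terms. So $\E X^2=O(\eps^2)$, uniformly over motions.

3. For (i), fix for each element of the net a local feedback with $J_L(\UB)\le J_L+1$, and apply it to $y$ on the corresponding intervals. By \eqref{Gup}, Lemma~\ref{l_erg} and step 2, $\E[G_i\mid\FC_{\tau_i}]\le Lh_i+4$. Therefore
$$
\Sigma^+-\eps^2N\le5|T|/L+X+O(\eps^2).
$$
Lemma~\ref{l_shift} and Markov's inequality now give (i).

For (ii), Lemma~\ref{l_simple} allows us to assume that the feedback is simple and has all $\tau_i$ among its nodes, at an arbitrarily small cost in probability. At each $\tau_i$ there are finitely many continuations and finitely many elements of the net. For each combination take the disturbance from \eqref{Glow}, and paste these disturbances successively. Then $\E[G_i\mid\FC_{\tau_i}]\ge Lh_i-3$. Allowing for one more switch at each node, we get
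$$
\Sigma^--\eps^2N\ge-5|T|/L+X-O(\eps^2),
$$
and (ii) follows in the same way.
\end{proof}

\begin{lemma}\label{l_Gamma}
The function $\Gamma$ is continuous and nondecreasing on $[0,\infty]$, $\Gamma(0)=\Gq$, and \eqref{modulus}, \eqref{tail} hold.
\end{lemma}

\begin{proof}
1. By comparison, $w_{c,M}$ is nonincreasing in $c$ and in $M$. Since $\Hq\le H\le\Hm$, and $\Hq$, $\Hm$ are homogeneous,
\begin{equation}\label{sand}
-M(c-\wq)^+\le w_{c,M}\le-M(c-\wm)^+.
\end{equation}
So $\KC$ is nondecreasing, $\KC(c)=0$ for $c\le\Gq$, and $\KC(c)=\infty$ for $c>\Gm$. Hence $\Gamma$ is nondecreasing and takes values in $[\Gq,\Gm]$.

2. Fix $d>0$ and $\eta$ with $r=r(\eta)<\infty$. Let $\rho$ be the right-hand side of \eqref{modulus}, and let $M\ge M_0=\Lambda^{-1}\sqrt{d/(r|T|)}$. By \eqref{bq}, the function
$$
-M_0(c-\wq)^++(\vartheta-t)(\eta M_0\Lambda+rM_0^2\Lambda^2)
$$
is a supersolution for $H$. It lies above $w_{c,M_0}\ge w_{c,M}$. Substituting the values of $M_0$ and $\rho$, we find that $w_{c,M}\le-2d$ wherever $\wq\le c-\rho$.

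Let $O=\{(t,x):\wq(t,x)<c-\rho\}$. Define $\widehat w=\max\{w_{c-\rho,M},\,w_{c,M}+d\}$ on $O$, and $\widehat w=w_{c-\rho,M}$ outside $O$. On the boundary of $O$ relative to $T\times\RA^n$ we have $w_{c-\rho,M}=0$ by \eqref{sand}, while $w_{c,M}+d\le-d$. So $\widehat w=w_{c-\rho,M}$ near this boundary, and $\widehat w$ is a bounded Lipschitz subsolution. At $t=\vartheta$ it equals $w_{c-\rho,M}$, because $M\rho\ge3d$. By comparison, $w_{c,M}+d\le w_{c-\rho,M}$ on $O$. Therefore
\begin{equation}\label{strict}
\KC(c)\ge\KC(c-\rho)+d\qquad\text{if }c-\rho>\Gq.
\end{equation}
If $\KC(c)\le\kappa+d$, then either $c-\rho\le\Gq$ or $\KC(c-\rho)\le\kappa$. In both cases $c\le\Gamma(\kappa)+\rho$, which proves \eqref{modulus}. The number $\rho$ can be made arbitrarily small by choosing first $\eta$ and then $d$. So $\Gamma$ is continuous on $[0,\infty)$. Also \eqref{strict} gives $\KC(c)>0$ for all $c>\Gq$, that is, $\Gamma(0)=\Gq$.

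3. For $\theta>0$, \eqref{bmix} gives $H\ge\Hm-\theta|p|-64\|f\|^3/\theta$. The function $w^\theta=\wm-\theta\Lambda(\vartheta-t)$ is a subsolution for the homogeneous Hamiltonian $\Hm-\theta|p|$. Hence
$$
w_{c,M}\ge-M(c-w^\theta)^+-64\|f\|^3(\vartheta-t)/\theta,
$$
and $\KC(\Gm-\theta\Lambda|T|)\le64\|f\|^3|T|/\theta$. This proves \eqref{tail} and the continuity at infinity.
\end{proof}

\subsection{The proof of Theorem \ref{th_main}}

In view of Lemma~\ref{l_Gamma}, it remains to prove \eqref{conv}.

1. \emph{The upper bound for $\kappa<\infty$.} Let $c>\Gamma(\kappa)$. Then $\KC(c)>\kappa$, so $w_{c,M}(t_0,z_0)+2\zeta<-\kappa$ for some $M$ and all small $\zeta$. Use the feedback from Lemma~\ref{l_fine}(i). If $N\le m$ and $\eps$ is small, then with probability at least $1-\zeta$
$$
-M(c-\gamma(x(\vartheta)))^+\le w_{c,M}(t_0,z_0)+\zeta+m\eps^2<0,
$$
and thus $\gamma(x(\vartheta))<c$. As $\gamma$ is bounded, $\limsup\Gamma^\eps(\VB_m)\le\Gamma(\kappa)$.

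2. \emph{The lower bound for $\kappa>0$.} Let $\kappa'<\kappa$ and $\KC(c)\le\kappa'$. Fix $M>0$ and $\zeta>0$ with $\kappa'+2\zeta<\kappa$. By Lemma~\ref{l_fine}(ii), against any feedback there is a disturbance for which
$$
M(c-\gamma(x(\vartheta)))^++\eps^2N\le\kappa'+\zeta
$$
with probability at least $1-\zeta$. For small $\eps$, on this event $N\le m$ and $\gamma(x(\vartheta))\ge c-(\kappa'+\zeta)/M$. Freezing the disturbance after $m$ switches makes it admissible and does not affect this event. Let $\eps\to0$, then $\zeta\to0$ and $M\to\infty$. We obtain $\liminf\Gamma^\eps(\VB_m)\ge\Gamma(\kappa')$, and it remains to let $\kappa'\uparrow\kappa$.

3. \emph{The lower bound for $\kappa=0$.} Apply Lemma~\ref{l_shift} to $\wq$, with a fixed sufficiently fine partition. On $[\tau_i,\tau_{i+1})$ let $v$ be a Borel-selected maximizer in $\Hq(\tau_i,x_i,p_i^-)$. Then $\Sigma^-\ge0$ for every feedback. So $\Gamma^\eps(\VB_m)\ge\Gq-\zeta$ for all small $\eps$, as soon as $m$ exceeds the number of nodes.

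4. \emph{The upper bound for $\kappa=\infty$.} Apply Lemma~\ref{l_shift} to $\wm$, with a fixed sufficiently fine partition into $k$ intervals. On $[\tau_i,\tau_{i+1})$ approximate $\SP{p_i^+}{f(\tau_i,x_i,\cdot,\cdot)}$ by an element $\ell$ of a finite $\zeta$-net, and use the corresponding periodic control from \eqref{chat}. Then $\Sigma^+\le2\zeta|T|+C\rho(m+k)$. The period $\rho$ may depend on $m$, so $\limsup_{\eps\to0}\sup_m\Gamma^\eps(\VB_m)\le\Gm$. \qed

\subsection{The proof of Corollary \ref{cor}}

The lower bounds follow from steps 2 and 3 above, because the sets $\VB_m$ are compact.

Fix a compact $\VB$ and divide $T$ into $m$ equal intervals. On each of them let $\widehat v$ be a point of $\QC$ nearest to the mean of $v$ over the preceding interval, with a fixed value on the first one. Then $\widehat v$ is adapted and has fewer than $m$ switches. The delayed averaging operators are uniformly bounded in $L_2$ and converge strongly to the identity, hence uniformly on $\VB$. So, if $\omega$ is the modulus of continuity of $f$,
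$$
\delta_m=\sup_{v\in\VB}\int_T\omega(|v(t)-\widehat v(t)|)^2dt\to0\qquad(m\to\infty).
$$
Replacing $v$ by $\widehat v$ in the integrals defining $\Sigma^+$ changes $\Sigma^+$ by $O(\delta_m^{1/2})$. Thus step 4 applies to $\VB$ for large $m$, and the required smallness of $\eps$ does not depend on $\VB$. This proves the second equality.

For the first equality, use the feedback of Lemma~\ref{l_fine}(i), and in its proof compute $G_i$ with $\widehat v$ in place of $v$. By \eqref{girs}, the additional change of drift adds to the bound on $\E[G_i\mid\FC_{\tau_i}]$ at most
$$
C\Bigl(\E\Bigl[\int_0^L\omega(|v-\widehat v|)^2ds\Bigm|\FC_{\tau_i}\Bigr]\Bigr)^{1/4}.
$$
By Jensen's inequality, the sum of these terms multiplied by $\eps^2$ has mean $O(\delta_m^{1/4})$, uniformly in $\eps$. So for a large fixed $m$, statement (i) holds for all disturbances in $\VB$, with $m$ in place of $N$ and $2\zeta$ in place of $\zeta$. Step 1 with $\kappa=0$ gives $\limsup_{\eps\to0}\Gamma^\eps(\VB)\le\Gq$. \qed

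\section{Proof of Theorem \ref{th_two}}

The case $\Hq=\Hm$ follows from Lemma~\ref{l_bounds}. Let $\Hq<\Hm$.

1. \emph{The root.} The function
$$
\psi_c(\pi)=\min_{u\in\PC}\frac{\ell(u,\pi)-c}{I(u)},\qquad\pi\in\RA,
$$
is concave and Lipschitz in $\pi$, and continuous and strictly decreasing in $c$. Its sign is that of $\min_u\ell(u,\pi)-c$. The maximum of $\min_u\ell(u,\pi)$ over $[0,1]$ is $\Hm$, and its maximum over $\{0,1\}$ is $\Hq$. So the integral in \eqref{quad} is finite, continuous and strictly decreasing on $(\Hq,\Hm]$, and it vanishes at $\Hm$.

For $c=\Hq$ the function $\psi_c$ vanishes at an endpoint of $[0,1]$ and is positive somewhere inside. By concavity it grows at least linearly near that endpoint, and the integral diverges. By monotone convergence, \eqref{quad} has a unique root $c\in(\Hq,\Hm)$.

Fix this root and write $\psi=\psi_c$. The set where $\psi\ge0$ is an interval $[\pi_-,\pi_+]\subset(0,1)$, and $\psi(\pi_\pm)=0$. On this interval choose $g$ with
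\begin{equation}\label{g}
g''(\pi)=-\frac{2\psi(\pi)}{\pi^2(1-\pi)^2},\qquad g'(\pi_-)=1.
\end{equation}
By \eqref{quad}, $g'(\pi_+)=-1$ and $|g'|\le1$.

We use the coordinate $\xi=\ln(\pi/(1-\pi))$, with $\xi_\pm$ corresponding to $\pi_\pm$. For a motion of \eqref{loc} with a piecewise constant control, define the reflected log-likelihood ratio $\xi(s)\in[\xi_-,\xi_+]$ by
\begin{equation}\label{xi}
d\xi=\SP{b_1(u)-b_0(u)}{dy-\tfrac12(b_0(u)+b_1(u))\,ds}+d\lambda^--d\lambda^+,\qquad\xi(0)=\xi_-.
\end{equation}
Here $\lambda^\pm$ are continuous and nondecreasing, and grow only when $\xi=\xi_\pm$. This Skorokhod problem is solved path by path. Let $\pi(s)$ correspond to $\xi(s)$. Apart from the reflection terms, $\xi$ has drift $(v-\frac12)I(u)$ and quadratic variation $I(u)\,ds$.

2. \emph{The inequality $H\le c$.} Put $g_j(\pi)=g(\pi)+(j-\pi)g'(\pi)$ for $j=0,1$. Then
$$
|g_1-g_0|\le1,\qquad\frac{dg_1}{d\xi}=-\frac{2\psi}\pi,\qquad\frac{dg_0}{d\xi}=\frac{2\psi}{1-\pi}.
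$$
These derivatives are Lipschitz and vanish at $\xi_\pm$. It\^o's formula applies to functions of one variable with a Lipschitz derivative, and $\xi$ spends zero time in Lebesgue null sets because $\min I>0$. So, while $v=j$, the process $g_j(\pi(s))$ has no reflection term and has the drift
\begin{equation}\label{drift}
-I(u)\bigl[\psi(\pi)+(j-\pi)\psi'(\pi)\bigr].
\end{equation}

Fix $\rho>0$. Let the control be a Borel-selected minimizer in $\psi(\pi^*)$, where $\pi^*$ is the value of $\pi$ at the last update. Update at time $0$ and whenever $|\pi-\pi^*|=\rho$. By the uniform continuity of $y$, the updates do not accumulate, so this defines a feedback.

The affine function $(\ell(u,\cdot)-c)/I(u)$ supports $\psi$ at $\pi^*$. Hence
$$
\ell(u,j)-c=I(u)\bigl[\psi(\pi^*)+(j-\pi^*)a\bigr]
$$
for a supergradient $a$ of $\psi$ at $\pi^*$. So the sum of $\ell(u,j)-c$ and \eqref{drift} is at most $Ce(\pi)$, where
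$$
e(\pi)=\rho+\psi'_-(\pi-\rho)-\psi'_+(\pi+\rho)\ge0
$$
and $\psi'_\pm$ are the one-sided derivatives. By monotonicity of $\psi'$, the integral of $e$ over $[\pi_-,\pi_+]$ is $O(\rho)$. The bounded process $g_{v(s)}(\pi(s))$ jumps by at most $1$ at each switch. Consequently,
$$
\E\Bigl[\int_0^L(\ell(u,v)-c)\,ds-N\Bigr]\le C+C\,\E\int_0^Le(\pi(s))\,ds.
$$

Regard $e$ as a function of $\xi$, and let $\bar e$ be its mean on $[\xi_-,\xi_+]$. Take $\chi$ with $\chi''=e-\bar e$, $\chi'(\xi_\pm)=0$ and $\chi(\xi_-)=0$. Then $\chi$, $\chi'$ and $\bar e$ are $O(\rho)$. It\^o's formula for $\chi(\xi(s))$ gives $\E\int_0^Le\,ds\le C(1+L)\rho$. Thus $H\le c+C\rho$, and $\rho$ is arbitrary.

3. \emph{The inequality $H\ge c$.} Fix a simple feedback. Under $\Pp_0$ we have $y=B$, and $u$, $\xi$, $\lambda^\pm$ are adapted functionals of $y$. Conditionally on $y$, let $v$ be a Markov chain that starts at $1$ with probability $\pi_-$ and has the jump intensities
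$$
\pi_-\,d\lambda^-\ \text{ for }0\to1,\qquad(1-\pi_+)\,d\lambda^+\ \text{ for }1\to0.
$$
The intensities are adapted, so $B$ is a Wiener process in the filtration of $(B,v)$, and we obtain a disturbance. We show that $\pi(s)$ is the conditional probability of $v(s)=1$ under $\Pp$, given the history of $y$.

Let $Z_s$ be the density process of \eqref{meas}, and put $Y_j(s)=\E_0[Z_s\one_{\{v(s)=j\}}\mid y]$. The product rule and conditioning on $y$ give the Zakai equations
\begin{align*}
dY_1&=Y_1\SP{b_1(u)}{dy}+Y_0\,\pi_-\,d\lambda^--Y_1(1-\pi_+)\,d\lambda^+,\\
dY_0&=Y_0\SP{b_0(u)}{dy}-Y_0\,\pi_-\,d\lambda^-+Y_1(1-\pi_+)\,d\lambda^+.
\end{align*}
By Bayes' formula, the optional projection of $v$ onto the filtration of $y$ is $\widetilde\pi=Y_1/(Y_0+Y_1)$. The process $\ln(Y_1/Y_0)$ starts at $\xi_-$ and satisfies \eqref{xi} with $d\lambda^--d\lambda^+$ replaced by
$$
\frac{\pi_-}{\widetilde\pi}\,d\lambda^--\frac{1-\pi_+}{1-\widetilde\pi}\,d\lambda^+.
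$$
The process $\xi$ satisfies this equation too, since $\pi=\pi_\pm$ on the support of $d\lambda^\pm$. The coefficients are locally Lipschitz, so Gronwall's lemma gives $\widetilde\pi=\pi$.

The change of measure \eqref{meas} does not alter the jump intensities. Hence
$$
\E N=\E\int_0^L\pi(1-\pi)\,(d\lambda^-+d\lambda^+),\qquad\E\,\ell(u(s),v(s))=\E\,\ell(u(s),\pi(s)).
$$
Apart from reflection, $\pi$ has drift $\pi(1-\pi)(v-\pi)I(u)$, whose conditional mean given the history of $y$ is zero. By It\^o's formula, \eqref{g} and $g'(\pi_\pm)=\mp1$,
$$
\E g(\pi(L))-g(\pi_-)=-\E\int_0^LI(u)\psi(\pi)\,ds+\E N.
$$
The left-hand side is at most $1$, and $I(u)\psi(\pi)\le\ell(u,\pi)-c$. Therefore
$$
\E\Bigl[\int_0^L\ell(u,v)\,ds-N\Bigr]\ge cL-1.
$$
By Lemma~\ref{l_simple}, $J_L\ge cL-1$, and so $H\ge c$. \qed

\begin{thebibliography}{99}

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin.
\newblock {\em Game-Theoretical Control Problems}.
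\newblock Springer, New York, 1988.

\bibitem{SC}
A.~I. Subbotin and A.~G. Chentsov.
\newblock {\em Optimization of Guarantee in Control Problems}.
\newblock Nauka, Moscow, 1981 (in Russian).

\bibitem{Kry}
A.~V. Kryazhimskii.
\newblock The problem of optimization of the ensured result: unimprovability of full-memory strategies.
\newblock In {\em Constantin Carath\'eodory: An International Tribute}, pages 636--675. World Scientific, 1991.

\bibitem{Ser}
D.~A. Serkov.
\newblock On non-improvability of full-memory strategies in problems of optimization of the guaranteed result.
\newblock {\em Trudy Inst. Mat. i Mekh. UrO RAN}, 20(3):204--217, 2014 (in Russian); English version, arXiv, August 2014.

\bibitem{GS}
M.~I. Gomoyunov and D.~A. Serkov.
\newblock Control with a guide in the guarantee optimization problem under functional constraints on the disturbance.
\newblock {\em Trudy Inst. Mat. i Mekh. UrO RAN}, 23(3):82--94, 2017 (in Russian).

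\bibitem{Sir}
M.~S\^{\i}rbu.
\newblock A note on the strong formulation of stochastic control problems with model uncertainty.
\newblock arXiv:1402.4415, 2014.

\bibitem{BLQ}
R.~Buckdahn, J.~Li, and M.~Quincampoix.
\newblock Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition.
\newblock {\em Ann. Probab.}, 42(4):1724--1768, 2014.

\bibitem{HS}
D.~Hern\'andez-Hern\'andez and M.~S\^{\i}rbu.
\newblock Zero-sum stochastic differential games without the Isaacs condition: random rules of priority and intermediate Hamiltonians.
\newblock arXiv:1609.09173, 2016.

\bibitem{GM}
A.~Garivier and E.~Moulines.
\newblock On upper-confidence bound policies for switching bandit problems.
\newblock In {\em Algorithmic Learning Theory}, pages 174--188. Springer, 2011.

\bibitem{AB}
O.~Alvarez and M.~Bardi.
\newblock Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations.
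\newblock {\em Mem. Amer. Math. Soc.}, 204(960), 2010.

\bibitem{APS}
D.~Abreu, D.~Pearce, and E.~Stacchetti.
\newblock Toward a theory of discounted repeated games with imperfect monitoring.
\newblock {\em Econometrica}, 58:1041--1063, 1990.

\bibitem{Mar}
B.~M{\aa}rtensson.
\newblock The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization.
\newblock {\em Systems Control Lett.}, 6:87--91, 1985.

\bibitem{GaS}
G.~G. Garnysheva and A.~I. Subbotin.
\newblock Strategies of minimax aiming in the direction of the quasigradient.
\newblock {\em J. Appl. Math. Mech.}, 58:575--581, 1994.

\bibitem{KL}
R.~Z. Khasminskii and B.~V. Lazareva.
\newblock On some filtration procedure for jump Markov process observed in white Gaussian noise.
\newblock {\em Ann. Statist.}, 20:2153--2160, 1992.

\bibitem{Rit}
Y.~Ritov.
\newblock Decision theoretic optimality of the CUSUM procedure.
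\newblock {\em Ann. Statist.}, 18:1464--1469, 1990.

\bibitem{Bei}
M.~Beibel.
\newblock A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure.
\newblock {\em Ann. Statist.}, 24:1804--1812, 1996.

\bibitem{CL}
M.~G. Crandall and P.-L. Lions.
\newblock Viscosity solutions of Hamilton--Jacobi equations.
\newblock {\em Trans. Amer. Math. Soc.}, 277:1--42, 1983.

\bibitem{Sou}
P.~E. Souganidis.
\newblock Existence of viscosity solutions of Hamilton--Jacobi equations.
\newblock {\em J. Differential Equations}, 56:345--390, 1985.

\bibitem{ES}
L.~C. Evans and P.~E. Souganidis.
\newblock Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations.
\newblock {\em Indiana Univ. Math. J.}, 33:773--797, 1984.

\end{thebibliography}

\end{document}
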